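# Optimal Two-Part Reconstruction and the Locality of the Bayes Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-part compressed sensing decoder uses sparse measurements to discard coefficients, and then uses dense measurements to estimate the rest. Ma, Baron, and Needell found the limiting law of one discarding statistic, a count of small measurements, and used it to predict the error of their Noisy-Sudocodes algorithm. For the same ensemble and almost every Part 1 measurement rate, we find the joint limit of that count, the exact posteriors after each part, and the optimal discarding statistic. This gives the exact trade-off between the size of the residual problem and the mean square error, optimized over all decoders in both parts. Every tuning of the counting rule is strictly suboptimal. The key step is a locality theorem: a posterior marginal is asymptotically a local function of the true signal and the noise, even if density evolution has several fixed points.

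## I. Introduction

Compressed sensing (CS) estimates a signal $\mathbf x\in\mathbb R^N$ from noisy linear measurements. When most coefficients vanish, a decoder can settle many of them early and reserve its expensive processing for the others. An early mistake cannot be repaired, so it is natural to ask how much accuracy must be given up for a given reduction in problem size.

**Prior art:** Noisy-Sudocodes [1], which builds on Sudocodes [2], discards a coefficient that enters many small measurements. It then runs approximate message passing (AMP) [3] on what remains. Lemma 1 of [1] gives the limiting law of the count, and the resulting trade-off concerns this one rule.

Optimal estimation from a single dense Gaussian matrix is well understood [4], [5]. For sparse matrices there are replica predictions [6], and rigorous results for growing degrees under a uniqueness condition [7]. For bounded degrees and finite alphabets, Montanari [8] showed that the law of a posterior marginal approaches a mixture of density evolution fixed points, along a subsequence and after a perturbation. Coja-Oghlan et al. [9] computed the mutual information under a convexity hypothesis. Without convexity, Dominguez and Mourrat obtained for block models a one-sided bound [10], and a fixed-point representation that assumes the limit exists [11].

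These results describe one posterior at a time. A two-part decoder must forecast its final estimate from the first set of measurements alone. Separate descriptions of the two posteriors do not determine that forecast.

**Contributions:** Theorem 1 identifies the joint limit of the local data, both posteriors, and the forecast. The limit in [1, Lemma 1] is one of its marginals. The prior is any law on $\mathbb R$ with a finite fourth moment, and we assume neither convexity nor uniqueness of fixed points. Theorem 2 deduces the optimal trade-off. The main idea is that the curvature of the mutual information bounds the total influence of all levels of the limiting tree on its root. This forces the relevant fixed point to be endogenous in the sense of Aldous and Bandyopadhyay [12].

The proofs borrow pinning [8], [9], the cavity scheme [13], adaptive interpolation [14], and the Hamilton–Jacobi viewpoint of [10]. Our use of channel degradation follows coding theory [15]; related order comparisons appear in [16].

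**Organization:** Section II formulates the trade-off. Section III states the results, and Section IV concludes. The longer proofs are in the appendices.

## II. Two-Part Reconstruction

### A. Two-part schemes

The measurements are
$$\mathbf y_1=\Phi_1\mathbf x+\mathbf z_1,\qquad \mathbf y_2=\Phi_2\mathbf x+\mathbf z_2,$$
where $\Phi_1\in\mathbb R^{M_1\times N}$ is sparse and $\Phi_2\in\mathbb R^{M_2\times N}$ is dense. Put $D_1=(\Phi_1,\mathbf y_1)$ and $D_2=(D_1,\Phi_2,\mathbf y_2)$.

**Part 1** selects a set $\mathrm T\subseteq[N]$ from $D_1$, possibly at random. **Part 2** computes from $D_2$ an estimate $\widehat{\mathbf x}$ supported on $\mathrm T$. Let $\mathsf{MSE}_N(\alpha)$ be the least value of $\mathbb E\|\mathbf x-\widehat{\mathbf x}\|^2/N$ subject to $\mathbb E|\mathrm T|\le\alpha N$.

Noisy-Sudocodes takes $\mathrm T=\{j:S_j<c\}$, where $S_j$ counts the rows containing $j$ with $|y_{1,i}|<\epsilon$. The runtime of its Part 2 is governed by $|\mathrm T|$. We place no computational restriction on either part, and Part 2 may read every column of $\Phi_2$. For decoders that read only the columns in $\mathrm T$, the quantity $\mathsf{MSE}_N$ is a lower bound.

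### B. The optimal discarding statistic

Let $\mu_j^{(k)}$ be the posterior law of $x_j$ given $D_k$, and let $b_j^{(k)}$ be its mean. Define
$$G_j=\mathbb E\big[(b_j^{(2)})^2\mid D_1\big].$$
For a given $\mathrm T$, the best estimate equals $b^{(2)}_j$ on $\mathrm T$. Its error is
$$\frac1N\sum_j\Big(\mathbb Ex_j^2-\mathbb E[G_j\mathbf 1\{j\in \mathrm T\}]\Big).\tag{1}$$
Part 1 should therefore threshold $G_j$, and our task is to find the law of this statistic.

## III. Analysis of Optimal Two-Part Reconstruction

### A. Problem setting

The coefficients are i.i.d. copies of $X\sim P_0$, with $\mathbb EX^4<\infty$. The entries of $\Phi_1$ are i.i.d., equal to $a>0$ with probability $(\lambda+o(1))/N$ and to zero otherwise, where $\lambda>0$. The entries of $\Phi_2$ are i.i.d. $\mathcal N(0,(1+o(1))/N)$. The noise entries are i.i.d. copies of $Z\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$. We let $M_1/N\to t>0$ and $M_2/N\to r$, where $r=0$ means that Part 2 is absent.

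The setting of [1] is $P_0=(1-s)\delta_0+s\mathcal N(0,1)$, $\lambda=d/s$, and $a=\sqrt{s/d}$. Information is measured in nats and is always conditional on the matrices.

### B. The law of one posterior

Let $\mathcal P$ be the set of laws of random probability measures on $\mathbb R$ with mean $P_0$. For $\pi\in\mathcal P$, a *$\pi$-observation* of $X$ is a random measure $\mu\sim\pi$ such that $X$ has conditional law $\mu$. We use the following notation:

- $m(\pi)$ is the expected variance of $\mu$.
- $h\otimes h'$ is the posterior law from two conditionally independent observations with laws $h,h'\in\mathcal P$.
- $h_\gamma$ is the posterior law from observing $\sqrt\gamma X+\xi$, with $\xi\sim\mathcal N(0,1)$.
- $\Lambda(V,\pi)=I(X;V\mid\mu)$, where $V$ is the output of a channel with input $X$, conditionally independent of $\mu$.

Let $K\sim\mathrm{Poisson}(\lambda)$, and let $X_1,X_2,\dots$ be independent copies of $X$ with $\pi$-observations $\mu_1,\mu_2,\dots$. The *row channel* is
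$$V_\pi=\Big(aX+a\textstyle\sum_{k\le K}X_k+Z,\ \mu_1,\dots,\mu_K\Big).$$
Abbreviate $\Lambda(V_\pi,\rho)$ to $\Lambda(\pi,\rho)$, and set
$$F(\pi)=I\Big(X_1,\dots,X_K;\ a\textstyle\sum_{k\le K}X_k+Z\ \Big|\ K,\mu_1,\dots,\mu_K\Big).$$

Now give $X$ an $h$-observation and $\mathrm{Poisson}(t\lambda)$ conditionally independent outputs of $V_\pi$. Let $\Gamma_{t,h}\pi$ be the resulting posterior law; this map is density evolution. Let $\Psi_{t,h}(\pi)$ be the information that these outputs carry about $X$, given the $h$-observation. Define
$$B_{t,h}(\pi)=\Psi_{t,h}(\pi)+tF(\pi)-t\lambda\Lambda(\pi,\pi),\qquad \varphi^*(v)=\tfrac12\big(\sigma^2v-1-\log(\sigma^2v)\big),$$
$$\mathcal B_t(v,\pi)=I(X;\sqrt{rv}\,X+\xi)+B_{t,h_{rv}}(\pi)+r\varphi^*(v),$$
$$\mathcal I(t,r)=\min\{\mathcal B_t(v,\pi):\ v>0,\ \Gamma_{t,h_{rv}}\pi=\pi\}.\tag{2}$$

A sequence of data sets *decouples with limit $\pi$* if, for each $k$, the posterior of $(x_1,\dots,x_k)$ converges in law to a product of $k$ independent samples from $\pi$. For continuous $f:\mathbb R\to[0,\frac12]$, let $W_f$ be the channel with output $\pm1$ and conditional mean $f(X)$.

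**Lemma 1:** We have $I(\mathbf x;\mathbf y_1,\mathbf y_2)/N\to\mathcal I(t,r)$, and this limit is concave in $t$. If it is differentiable in $t$, then $D_2$ decouples with a limit $\pi^*$ that attains (2) with $rv=r/(\sigma^2+m(\pi^*))$. Among the laws attaining (2), $\pi^*$ is the only one that minimizes every $\Lambda(W_f,\cdot)$.

Appendix B contains the proof. In place of convexity, it uses the fact that $F$ is concave along every chain of increasingly informative observations.

Fix $r>0$. Call $t$ *regular* if both $\mathcal I(\cdot,0)$ and $\mathcal I(\cdot,r)$ have second-order Taylor expansions at $t$. By concavity, almost every $t$ is regular. Let $\pi^{(1)}$ and $\pi^{(2)}$ be the laws given by Lemma 1 at $(t,0)$ and $(t,r)$. Put $\gamma^{(1)}=0$ and $\gamma^{(2)}=r/(\sigma^2+m(\pi^{(2)}))$.

### C. Joint analysis of Parts 1 and 2

**Locality on the tree:** Start from a root coefficient $o$. Give every coefficient $\mathrm{Poisson}(t\lambda)$ child rows, and every row $\mathrm{Poisson}(\lambda)$ child coefficients. Mark each coefficient $u$ with independent $X_u\sim P_0$ and $\xi_u\sim\mathcal N(0,1)$. Mark each row $i$ with $Y_i=a\sum_{u\sim i}X_u+Z_i$.

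Depth counts the rows on the path from the root. Let $\mathcal N^\ell$ be the tree down to depth $\ell$ with its $X$ and $Y$ marks. Let $\mathcal G_\ell$ be generated by $\mathcal N^\ell$ and its $\xi$ marks.

A fixed point $\pi$ of $\Gamma_{t,h_\gamma}$ defines messages on this tree. Attach conditionally independent $\pi$-observations at depth $n$, and apply Bayes' rule upward:
$$\mu_u(dx)\propto P_0(dx)\,e^{-(\sqrt\gamma X_u+\xi_u-\sqrt\gamma x)^2/2}\prod_{i}\int e^{-(Y_i-ax-a\sum_wx_w)^2/2\sigma^2}\prod_w\mu_w(dx_w).\tag{3}$$
Here $i$ ranges over the child rows of $u$, and $w$ over the children of $i$. These laws are consistent in $n$ because $\pi$ is a fixed point, so they extend to the whole tree. In principle, the messages could retain randomness that is not in the marks. The next lemma excludes this.

**Lemma 2:** Suppose that $\mathcal I(\cdot,r)$ has a second-order expansion at $t$, where $r\ge0$. Let $(v,\pi)$ attain (2), and let $\gamma=rv$. For every $\theta\in\mathbb R$,
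$$\sum_{\ell\ge0}\mathbb E\operatorname{Var}\big(\mu_o(e^{i\theta x})\mid\mathcal G_\ell\big)\le\frac{4t}{\lambda}\,e^{\lambda+\theta^2\sigma^2/a^2}\,|\partial_t^2\mathcal I(t,r)|.$$
Consequently, every message is almost surely a function of the marked subtree below it.

Appendix C contains the proof. It bounds the $\ell$th term by the response of the root to extra rows at depth $\ell$, and then sums these responses.

For regular $t$, the two message families $\mu^{(1)}_u$ and $\mu^{(2)}_u$ are thus defined on the same marked tree. Let $b^{(k)}$ be the mean of $\mu_o^{(k)}$. Let $\mathcal F_1$ be generated by the unmarked tree, all $Y_i$, and all $\mu_u^{(1)}$. Define
$$G=\mathbb E\big[(b^{(2)})^2\mid\mathcal F_1\big].$$

**Gaussianity of Part 2:** We next show that the dense rows act on a few added coefficients as scalar Gaussian channels. Let $\langle\cdot\rangle$ denote the average over $\mathbf x'$ drawn from the posterior given $D_2$, and put $\mathbf z'=\mathbf y_2-\Phi_2\mathbf x'$. Let $H$ consist of a fixed number $n$ of fresh dense columns. Let $\boldsymbol\xi$ be $H^{\mathsf T}\langle\mathbf z'\rangle$, rescaled to be standard Gaussian given $D_2$; use any fixed direction if $\langle\mathbf z'\rangle=0$. For $w\in\mathbb R^n$ and $\gamma=\gamma^{(2)}$, set
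$$E_w=e^{\mathbf z'\cdot Hw/\sigma^2-\|Hw\|^2/2\sigma^2},\qquad e_w=e^{\sqrt\gamma\,\boldsymbol\xi\cdot w-\gamma\|w\|^2/2}.$$

**Lemma 3:** Let $t$ be regular. Then $\mathbb E\langle E_w\rangle=\mathbb Ee_w=1$. Moreover, $\mathbb E|\langle\psi(\mathbf x')(E_w-e_w)\rangle|\to0$ for any random functions $|\psi|\le1$ such that $(\psi,D_2)$ is independent of $H$.

The proof, in Appendix D, is a two-replica cavity computation in the style of [17].

Let $\mathcal N_j^\ell$ be the depth-$\ell$ neighborhood of $j$ in the graph of $\Phi_1$, marked with the true coefficients and the measurements.

**Theorem 1:** Let $r>0$ and let $t$ be regular.

(i) For every $\ell$,
$$(\mathcal N_j^\ell,\ \mu_j^{(1)},\ \mu_j^{(2)},\ G_j)\ \longrightarrow\ (\mathcal N^\ell,\ \mu_o^{(1)},\ \mu_o^{(2)},\ G)\quad\text{in law}.$$

(ii) For every bounded continuous function $\psi$ of a probability measure and every $\eta>0$, there are $\ell$ and bounded continuous $g_1,g_2$ such that
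$$\limsup_N\ \mathbb E\Big[|\psi(\mu_j^{(1)})-g_1(\mathcal N_j^\ell)|+|\psi(\mu_j^{(2)})-g_2(\mathcal N_j^\ell,\boldsymbol\xi)|\Big]\le\eta .$$
Here $\boldsymbol\xi$ is a standard Gaussian vector, indexed by the coefficients of $\mathcal N_j^\ell$ and independent of $(\mathbf x,D_1)$.

The proof is in Appendix E. The count $S_j$ is a function of $\mathcal N_j^1$. Given $X_o=x$, its limit $S$ is Poisson with mean $t\lambda\,\mathbb P(|ax+a\sum_{k\le K}X_k+Z|<\epsilon)$. This is the limit of the binomial law in [1, Lemma 1].

### D. Trade-off between residual size and reconstruction quality

Write $q_U$ for the quantile function of a random variable $U$.

**Theorem 2:** Let $r>0$ and let $t$ be regular. Uniformly in $\alpha\in[0,1]$,
$$\mathsf{MSE}_N(\alpha)\longrightarrow\mathsf{MSE}(\alpha)=\mathbb EX^2-\int_{1-\alpha}^1q_G(u)\,du .$$
If Part 1 may assign arbitrary values to the discarded coefficients, the limit is instead
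$$m(\pi^{(1)})-\int_{1-\alpha}^1q_{G-(b^{(1)})^2}(u)\,du.$$

*Proof:* The $G_j$ have a common law. Thresholding in (1), with randomized ties, gives the first formula at finite $N$ with $G_j$ in place of $G$. Since $\mathbb EG_j^2\le\mathbb EX^4$, Theorem 1 gives $q_{G_j}\to q_G$ in $L^1$. In the second case a discarded coefficient is best estimated by $b_j^{(1)}$, and retaining it gains $G_j-(b_j^{(1)})^2$. The same argument applies. ∎

**Corollary 1:** In the setting of [1], let $t$ be regular, $\epsilon>0$, and $c\ge1$. Whatever algorithm runs in Part 2, the lower limit of the error of Noisy-Sudocodes strictly exceeds $\mathsf{MSE}(\alpha)$, where $\alpha=\mathbb P(S<c)$ is the fraction it retains.

*Proof:* By (1) and Theorem 1, that lower limit is at least $\mathbb EX^2-\mathbb E[G\mathbf 1\{S<c\}]$. Suppose that the root has $c+1$ rows, all childless, and that the first $c$ measurements are small. As the last measurement grows, $b^{(1)}\to\infty$. The inequality $G_j\ge(b_j^{(1)})^2$ passes to the limit, so $G$ is essentially unbounded on $\{S\ge c\}$. Since $\alpha>0$, exchanging a small part of $\{S<c\}$ for an equally likely part of $\{S\ge c\}$ strictly increases the gain. ∎

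**Corollary 2:** Let $t$ be regular. Suppose that $\pi^{(1)}=\lim_n\Gamma_{t,h_0}^nh_0$, so that belief propagation is optimal for Part 1 alone. For every $\eta>0$, a Part 1 running in time $O(N)$, followed by the optimal Part 2, has limiting error at most $\mathsf{MSE}(\alpha)+\eta$.

*Proof:* The conditional expectation of $\mu_o^{(1)}$ given the tree and its measurements down to depth $n$ has law $\Gamma_{t,h_0}^nh_0$. Convergence of second moments shows that $\mu^{(1)}_o$ is a function of the tree and its measurements. The same holds for every $\mu^{(1)}_u$, and hence for $G$. The optimal rule can therefore be approximated in probability by a finite, possibly randomized, table applied to quantized measurements in a bounded neighborhood. Theorem 1(i) transfers its performance to finite $N$. ∎

## IV. Conclusion

We have extended the limit law behind Noisy-Sudocodes from a count to the joint behavior of both Bayes posteriors, and have determined the smallest error for each residual size. The results leave out a null set of rates, which contains any first-order phase transitions. We do not claim that the optimal Part 2 is efficient. The exact trade-off when Part 2 reads only the retained columns remains open, as does the 1-bit case.

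## Appendix A: Tools

**Continuity.** The space $\mathcal P$ is compact and metrizable in the weak topology. Suppose that random laws $\nu_n$ on $\mathbb R^k$ converge in law. Draw $u_n$ from $\nu_n$ and observe finitely many linear forms of it in Gaussian noise. The likelihood is bounded, positive and continuous, so $u_n$, the outputs $y_n$, and the updated law converge jointly.

If $u_n$ has marginal law $P_0^{\otimes k}$, then $I(u_n;y_n\mid\nu_n)$ also converges. Indeed, Jensen's inequality bounds the absolute information density by $C(1+\|u_n\|^2+\|y_n\|^2+\nu_n(\|\cdot\|^2))$, which is bounded in $L^2$. A row with $k$ entries carries information at most $C(1+k^2)$, which controls the Poisson sums. Hence $F$, $\Lambda(\pi,\rho)$, $\Psi$ and $\Gamma$ are continuous in all their arguments.

Because the mean measure is fixed, truncating $X$ approximates posterior means in $L^4$, uniformly over $\mathcal P$. Thus $m$ is continuous, and posterior means converge jointly with posteriors.

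**Separating tests.** With $\kappa(u)=\sum_{n\ge1}u^{2n}/(2n(2n-1))$,
$$\Lambda(W_f,\pi)=\mathbb E\kappa(f(X))-\int\kappa(\mu(f))\,\pi(d\mu).$$
Scaling $f$ in the last integral recovers the even moments of $\mu(f)\ge0$, and hence its law. These integrals therefore determine the law of any random probability measure. By second countability, a countable family $f_1,f_2,\dots$ suffices. Put $Q(\pi)=\sum_n2^{-n}\int\mu(f_n)^2\,\pi(d\mu)$.

**Degradation.** Write $\pi\preceq\pi'$ if a $\pi$-observation can be generated from a $\pi'$-observation. Then $V_\pi$ can be generated from $V_{\pi'}$. Consequently $\Gamma_{t,h}\pi$ increases in $t$, $h$ and $\pi$, while $F$ and $\Lambda(V,\cdot)$ decrease.

If $\rho\preceq\rho'$ have observations $\mu,\mu'$, then $\Lambda(\pi,\rho)-\Lambda(\pi,\rho')=I(\mu';V_\pi\mid\mu)$. Data processing gives
$$\Lambda(\pi,\rho)+\Lambda(\pi',\rho')\le\Lambda(\pi,\rho')+\Lambda(\pi',\rho)\qquad(\pi\preceq\pi',\ \rho\preceq\rho').\tag{4}$$

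Write $F=\sum_kp_kF_k$, where $p_k=\mathbb P(K=k)$. Each $F_k$ is symmetric and affine in the laws of its $k$ observations. The chain rule gives $\Lambda(\pi,\rho)=\sum_kp_kF_{k+1}(\pi,\dots,\pi,\rho)-F(\pi)$. With $\pi_\theta=(1-\theta)\pi+\theta\rho$, it follows that
$$F(\rho)-F(\pi)=\lambda\int_0^1[\Lambda(\pi_\theta,\rho)-\Lambda(\pi_\theta,\pi)]\,d\theta.\tag{5}$$
If $\pi$ and $\rho$ are comparable in either direction, (4) and (5) imply
$$F(\rho)\le F(\pi)+\lambda[\Lambda(\pi,\rho)-\Lambda(\pi,\pi)].\tag{6}$$
Thus $F$ is concave on segments with comparable endpoints. A mixture of the lower members of a finite chain is dominated by its top member. By induction and Riemann sums,
$$\operatorname{avg}_\zeta F(\pi_\zeta)\le F(\operatorname{avg}_\zeta\pi_\zeta)\tag{7}$$
for every continuous increasing family $(\pi_\zeta)$ on an interval.

Suppose that $\pi'=\Gamma_{t,h}\pi$ is comparable with $\pi$. In the definition of $\Psi$, replace a fraction $\theta$ of the intensity of $V_\pi$ by $V_{\pi'}$, and let $\rho_\theta$ be the posterior law. The derivative in $\theta$ is $t\lambda[\Lambda(\pi',\rho_\theta)-\Lambda(\pi,\rho_\theta)]$. By (4), it is largest at $\rho_0=\pi'$. Combining this with (6) gives $B_{t,h}(\pi')\le B_{t,h}(\pi)$.

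The iterates of $\pi$ are monotone, so compactness and the separating tests show that they converge to a fixed point. In particular, fixed points exist, as one can start from $h_0$. Let $U(t,h)$ be the minimum of $B_{t,h}$ over them. We have proved
$$U(t,h)\le B_{t,h}\big(\lim_n\Gamma^n_{t,h}\pi\big)\le B_{t,h}(\pi)\quad\text{if $\pi$ and $\Gamma_{t,h}\pi$ are comparable.}\tag{8}$$
Also, $\Psi_{t,h}(\pi)$ is concave in $t$, with derivative $\lambda\Lambda(\pi,\Gamma_{t,h}\pi)$. So for a fixed point $P$ of $\Gamma_{t,h}$ and any $t'\ge0$,
$$U(t',h)\le B_{t',h}(P)\le B_{t,h}(P)+(t'-t)F(P).\tag{9}$$

**Pinning.** In this appendix, data $D$ consist of i.i.d. side observations $\mathbf o$ of the coefficients and of measurements $\mathbf y$. The numbers of sparse and dense rows are fixed or Poisson, with means $O(N)$. A sparse row may also be of *Poisson type*, with $K$ indices drawn uniformly with replacement. Let $\pi(D)$ be the law of the posterior of $x_1$.

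Pinning at rate $\zeta$ reveals a random set $J$ that contains each coefficient independently with probability $1-e^{-\zeta}$. It lowers $I(\mathbf x;\mathbf y\mid\mathbf o)$ by
$$I(\mathbf x_J;\mathbf y\mid\mathbf o,J)\le I(\mathbf x_J;\mathbf y\mid\mathbf o,J,\mathbf x_{J^c})\le C\zeta N.\tag{10}$$
Let $\chi(D)$ be the increase in $Q(\pi(D))$ caused by pinning at rate $N^{-1/4}$. The next lemma is a version of strong replica symmetry [18].

**Lemma 4:** If $\chi(D)\to0$ and $\pi(D)\to\pi$ along a sequence with $N\to\infty$, then $D$ decouples with limit $\pi$.

*Proof:* Let $D'$ be the pinned data. Since the $f_n$ separate measures, the two posteriors of $x_1$ agree in every joint limit. With high probability, $J$ contains at least $k-1$ other indices. By exchangeability, for bounded continuous $f$,
$$\mathbb E[f(x_1)\mid D,x_2,\dots,x_k]-\mathbb E[f(x_1)\mid D]\to0\quad\text{in }L^2 .$$
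So every limit of the posterior of $k$ coefficients is the product of its marginals. It remains to show that the empirical law of the $N$ marginals tends to $\pi$ in probability.

Let $\mathbf w$ consist of $J$ and the outputs of a channel $V$ on $J$. Put $\delta=\mathbb P(1\in J)$. Subadditivity and the chain rule give
$$\delta\Lambda(V,\pi(D'))\le\tfrac1NI(\mathbf x;\mathbf w\mid D)\le\delta\Lambda(V,\pi(D)).\tag{11}$$
Take $V=W_f$. Subadditivity also holds for each value of the data:
$$A:=\frac{I(\mathbf x;\mathbf w\mid D=\cdot)}{\delta N}\ \le\ A':=\frac1N\sum_jI(x_j;W_f\mid D=\cdot).$$
By (11), $\mathbb E(A'-A)\to0$. We show below that $\operatorname{Var}A=O(1/(\delta^2N))=o(1)$. Hence $A'\to\Lambda(W_f,\pi)$ in $L^1$.

The part of $A'$ that is linear in the marginals equals $\mathbb E[N^{-1}\sum_j\kappa(f(x_j))\mid D]$, which converges to a constant. Therefore the empirical average of $\kappa(\mu_j(f))$ tends to its $\pi$-average. The empirical laws are tight, and the separating tests identify their limit as $\pi$.

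For the variance, it suffices to show that the information density $\imath(\mathbf x;\mathbf y,\mathbf w\mid\mathbf o)$ has variance $O(N)$, and likewise without $\mathbf w$. This is because $\delta NA$ is a conditional expectation of their difference. Every information density satisfies $\mathbb Ee^{-\imath}\le1$. If $p$ is the likelihood and $q$ is any reference density for the outputs, then $\mathbb Ee^{\imath-\log(p/q)}\le1$. Thus
$$\|\imath\|_2\le\|\log^+(p/q)\|_2+3.$$

Apply the Efron–Stein inequality. The independent inputs are the coefficients with their individual observations, and $O(N)$ batches of rows with their noises. Each batch has size one or a Poisson size of bounded mean. Deleting a batch changes $\imath$ by a conditional information density. This is bounded in $L^2$, on taking $q$ to be the noise density. For coefficient $j$, write
$$\imath=\imath(x_j;\mathbf y,\mathbf w\mid\mathbf o)+\imath(\mathbf x_{-j};\mathbf y,\mathbf w\mid\mathbf o,x_j).$$
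The second term does not depend on input $j$, because its contribution can be subtracted from $\mathbf y$. By independence, the first term equals
$$\imath(x_j;\mathbf y,\mathbf w\mid\mathbf o,\mathbf x_{-j})-\imath(x_j;\mathbf x_{-j}\mid\mathbf o,\mathbf y,\mathbf w).$$
To bound its positive part, take for $q$ the law with $x_j=0$ and $w_j$ uniform. If $\phi_j$ is the $j$th column, then
$$\log(p/q)\le(x_j^2\|\phi_j\|^2+2x_j\phi_j\cdot\mathbf z)/2\sigma^2+\log2,$$
which is bounded in $L^2$. Negative parts of information densities are always bounded in $L^2$. Each input therefore contributes $O(1)$ to the variance. ∎

Let $D^\zeta$ be $D$ pinned at rate $\zeta$. Telescoping gives $\int_0^{\zeta_0}\chi(D^\zeta)\,d\zeta\le N^{-1/4}$. Markov's inequality, compactness and Lemma 4 now yield the following.

**Averaging principle.** If a bounded quantity tends to zero along every decoupling sequence, then the average of its absolute value over $\zeta\in[0,\zeta_0]$ tends to zero. The convergence is uniform in the side observations and in bounded measurement rates.

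We also need a conditional central limit theorem of the kind studied in [19].

**Lemma 5:** Let $D$ decouple with limit $\pi$, let $\mathbf e=\mathbf x-\mathbb E[\mathbf x\mid D]$, and let $\mathbf g_1,\mathbf g_2$ be fresh dense rows. Given $(D,\mathbf g_1,\mathbf g_2)$, the law of $(\mathbf g_1\cdot\mathbf e,\mathbf g_2\cdot\mathbf e)$ tends weakly in probability to $\mathcal N(0,m(\pi)I_2)$.

*Proof:* Put $m=m(\pi)$, and let $\mathbf e'$ be a conditionally independent copy of $\mathbf e$. Decoupling and uniform integrability give $\mathbb Ee_1^2e_2^2\to m^2$ and $\mathbb Ee_1e_1'e_2e_2'\to0$. Hence $\|\mathbf e\|^2/N\to m$ and $\mathbf e\cdot\mathbf e'/N\to0$ in probability. Integrate over the rows. The conditional characteristic function at $\theta$ then has mean tending to $e^{-m\|\theta\|^2/2}$, and second absolute moment tending to $e^{-m\|\theta\|^2}$. ∎

## Appendix B: Proof of Lemma 1

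Changing to Poisson numbers of rows, or to rows of Poisson type, alters $o(N)$ rows under a coupling. It therefore alters the information by $o(N)$. The same is true of rescaling $\Phi_2$ by $1+o(1)$.

In Steps 1 and 2 there are $\mathrm{Poisson}(tN)$ rows of Poisson type and no dense rows. Let $I_N(t,h)=I(\mathbf x;\mathbf y_1\mid\mathbf o)$, where the side observations have law $h$. Let $h^\zeta$ denote $h$ with pinning. We first prove that $I_N(t,h)/N\to U(t,h)$.

**Step 1: upper bound.** Fix $\zeta_0,\eta,t_1>0$. Let $\bar I(t,h)$ and $\bar\pi$ be the averages, over $\zeta\in[0,\zeta_0]$, of $I_N(t,h^\zeta)/N$ and of the posterior law. The $t$-derivative of $I_N/N$ is the information in one new row. Along a decoupling sequence, this tends to $F$ of the limit. The averaging principle and (7) give, for large $N$,
$$\partial_t\bar I\le F(\bar\pi)+\eta/2\qquad\text{for all }t\le t_1,\ h\in\mathcal P.\tag{12}$$

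Fix such an $N$, and suppose that $\bar I-U-\eta t$ has a positive supremum on this domain. Choose $(t,h)$ within $\delta^2$ of the supremum. Since $\bar I-U\le Ct$, the value $t$ stays bounded away from zero as $\delta\to0$. Let $P$ attain $U(t,h)$. The remainders below may depend on $N$, but they are uniform in $t$, $h$ and $V$.

Compare $(t,h)$ with $(t-\delta,h)$. By (9),
$$\partial_t\bar I\ge F(P)+\eta-O(\delta).\tag{13}$$
Next compare it with $(t,h')$, where $h'$ adds to $h$ an output of a row channel $V$ with probability $\delta$. Expanding in $\delta$, and using $\Lambda(V,h^\zeta)\le\Lambda(V,h)$, gives
$$\bar I(t,h')-\bar I(t,h)\ge\delta[\Lambda(V,\bar\pi)-\Lambda(V,h)]-O(\delta^2).$$
Since $\Gamma_{t,h'}P\succeq P$, (8) gives
$$U(t,h')-U(t,h)\le B_{t,h'}(P)-B_{t,h}(P)=\delta[\Lambda(V,P)-\Lambda(V,h)].$$
Near-maximality now forces $\Lambda(V,\bar\pi)\le\Lambda(V,P)+O(\delta)$ for every row channel. By (5), $F(\bar\pi)\le F(P)+O(\delta)$. For small $\delta$, this contradicts (12) and (13).

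Hence $\bar I\le U+\eta t$. Use (10) and let $\eta,\zeta_0\to0$ to obtain $\limsup I_N/N\le U$.

**Step 2: lower bound.** Ignore empty rows. In the system of size $N$, each ordered $k$-tuple occurs as a row with intensity $tp_kN^{1-k}$. Call the rows of the size-$(N+1)$ system that avoid coefficient $N+1$ the *base system*.

The size-$N$ system is the base system together with independent Poisson numbers of rows of each length $k$. Their means are at most $tp_k(k-1)$ and tend to that value. The squared Hellinger distance between these two systems is $O(1/N)$. So if one decouples with limit $\pi$, the other does too.

Consider such a sequence, with side observations converging to $h$. The additional rows contribute, in the limit,
$$t\sum_{k\ge1}p_k(k-1)F_k(\pi)=t\lambda[F(\pi)+\Lambda(\pi,\pi)]-tF(\pi).$$
Coefficient $N+1$ lies in asymptotically $\mathrm{Poisson}(t\lambda)$ rows, each with $\mathrm{Poisson}(\lambda)$ other indices. By the chain rule, these rows contribute $\Psi_{t,h}(\pi)+t\lambda F(\pi)$. Therefore $I_{N+1}-I_N\to B_{t,h}(\pi)$.

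In the larger system, the posterior of $x_{N+1}$ has limiting law $\Gamma_{t,h}\pi$. The posterior of $x_1$ has limiting law $\pi$, since $x_1$ decouples from the neighbors of $x_{N+1}$. Exchangeability gives $\Gamma_{t,h}\pi=\pi$, so the limiting increment is at least $U(t,h)$.

Apply the averaging principle and sum the increments. Since pinning lowers $I_N$,
$$\liminf_N I_N(t,h)/N\ge\inf_{\zeta\le\zeta_0}U(t,h^\zeta).$$
Limits of fixed points are fixed points, so $U$ is lower semicontinuous. Let $\zeta_0\to0$.

**Step 3: the dense rows.** Take $\mathbf y_1$, $\mathrm{Poisson}(r'N)$ dense rows, and the observation $\sqrt\gamma\,\mathbf x+\boldsymbol\xi$. Let $Ng(r',\gamma,\zeta)$ be their information about $\mathbf x$, given $h^\zeta$-observations. Let $m$ be the per-coefficient minimum mean square error given all of these data. Steps 1 and 2 give
$$g(0,\gamma,0)\to\mathcal J(\gamma):=\Lambda(\sqrt\gamma X+\xi,h)+U(t,h\otimes h_\gamma).$$
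The I-MMSE identity [20] states that $\partial_\gamma g=m/2$, so this convergence is locally uniform. Also, $\partial_\gamma m=-\mathbb E\|\operatorname{Cov}(\mathbf x\mid\text{data})\|_F^2/N$ [21], which is bounded for fixed $N$.

Put $\varphi(m)=\frac12\log(1+m/\sigma^2)=\min_{v>0}[vm/2+\varphi^*(v)]$. The Gaussian entropy bound gives
$$\Delta:=\varphi(m)-\partial_{r'}g\ge0.$$
Integrating along $\gamma=v(r-r')$ yields $\limsup g(r,0,0)\le\mathcal J(rv)+r\varphi^*(v)$.

Conversely, Lemma 5 and lower semicontinuity of information show that $\Delta\to0$ along decoupling sequences. Thus $\int_0^{\zeta_0}\Delta\,d\zeta\to0$ for each $(r',\gamma)$. For $\gamma_0,\zeta\in[0,\zeta_0]$, solve
$$\frac{d\gamma}{dr'}=-v,\qquad v=\frac1{\sigma^2+m},\qquad\gamma(r)=\gamma_0 .$$
Along this path, $dg/dr'=\varphi^*(v)-\Delta$. Since $v$ increases with $\gamma$, the map $\gamma_0\mapsto\gamma(r')$ does not contract distances for $r'\le r$. A change of variables shows that $\int\Delta\,dr'$ tends to zero on average over $(\gamma_0,\zeta)$. Convexity of $\varphi^*$ and (10) then give
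$$\liminf g(r,0,0)\ge\inf_v[\mathcal J(rv)+r\varphi^*(v)]-C\zeta_0 .$$

This proves the information formula, including its version with side observations. For $r>0$, the infimum is attained because $\varphi^*$ diverges at $0$ and $\infty$. Concavity in $t$ follows because information is concave in the number of i.i.d. rows.

If $(v,P)$ attains (2), then (8) gives $\mathcal B_t(v',P)\ge\mathcal I$ for every $v'$. Differentiating at $v'=v$ gives $r[m(P)+\sigma^2-1/v]=0$, as claimed.

**Step 4: the posterior law.** Return to the model of Section III-A, and suppose that $\partial_t\mathcal I$ exists. Pin at any rate $\zeta_N\to0$. By (10) and concavity, the information in a new sparse row tends to $\partial_t\mathcal I$ both with and without pinning. The difference between the two is the conditional information between the new measurement and the pinned values.

The new row has exactly one entry with probability tending to $p_1>0$. Therefore $I(ax_1+Z;\mathbf x_J,J\mid D_2)\to0$. By Pinsker's inequality and injectivity of Gaussian convolution, the two posteriors of $x_1$ agree in every joint limit. In particular, $\chi(D_2)\to0$.

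Let $V$ be some $W_f$, or the channel $W$ that outputs $(n,W_{f_n})$ with probability $2^{-n}$. Give each coefficient an output of $V$ with probability $\delta$. By Step 3, the added information per coefficient has a limit $\Delta_V(\delta)$. By (11) and the preceding paragraph, every limit point $\pi$ of $\pi(D_2)$ satisfies
$$\lim_{\delta\downarrow0}\Delta_V(\delta)/\delta=\Lambda(V,\pi).$$
So there is only one limit point $\pi^*$, and Lemma 4 gives decoupling.

With these extra outputs, the potential for the total information is
$$\mathcal B_t(v,\pi)+\delta\Lambda(V,\Gamma_{t,h_{rv}}\pi),$$
minimized over the perturbed fixed points. Let $P$ and $P_\delta$ be unperturbed and perturbed minimizers. Applying (8) in both directions, and using that the unperturbed map degrades $P_\delta$, gives
$$\delta\Lambda(V,P_\delta)\le\Delta_V(\delta)\le\delta\Lambda(V,P).$$
The right inequality shows that $\Lambda(W_f,\pi^*)\le\Lambda(W_f,P)$ for every $f$ and every minimizer $P$.

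Now take $V=W$. A limit point $P$ of $P_\delta$ is an unperturbed minimizer, by continuity. The left inequality gives $\Lambda(W,P)\le\Lambda(W,\pi^*)$. Equality must therefore hold for every $f_n$, so $P=\pi^*$. The separating tests also give the uniqueness assertion. ∎

## Appendix C: Proof of Lemma 2

Keep $v$ and $h=h_{rv}$ fixed, and write $\mathcal I(t)=\mathcal I(t,r)$. By (9), $\mathcal I(t')\le\mathcal I(t)+(t'-t)F(\pi)$ for all $t'$. Hence $\mathcal I'(t)=F(\pi)$.

**The total response.** For $\delta>0$, the laws $\rho_n=\Gamma_{t+\delta,h}^n\pi$ increase and converge to a fixed point $\rho_\infty$. By (8) and (9),
$$\mathcal I(t+2\delta)\le\mathcal B_{t+\delta}(v,\rho_\infty)+\delta F(\rho_\infty)\le\mathcal I(t)+\delta F(\pi)+\delta F(\rho_\infty).$$
The second-order expansion of $\mathcal I$ gives, for every $n$,
$$F(\pi)-F(\rho_n)\le F(\pi)-F(\rho_\infty)\le2|\mathcal I''(t)|\delta+o(\delta).\tag{14}$$

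Put $Q_\theta(\pi)=\int|\mu(e^{i\theta x})|^2\,\pi(d\mu)$. Let $\mu'$ be a $\rho_n$-observation, and let $\mu$ be a $\pi$-observation generated from it. For $Y=aX+Z$, we have
$$\mathbb E[e^{i\theta Y/a}\mid X]=e^{-\theta^2\sigma^2/2a^2}e^{i\theta X},\qquad I(\mu';Y\mid\mu)=F_1(\pi)-F_1(\rho_n).$$
Every $F_k$ decreases along $\preceq$, and $p_1=\lambda e^{-\lambda}$. Pinsker's inequality therefore gives
$$Q_\theta(\rho_n)-Q_\theta(\pi)=\mathbb E|(\mu'-\mu)(e^{i\theta x})|^2\le\frac{2e^{\lambda+\theta^2\sigma^2/a^2}}{\lambda}\,[F(\pi)-F(\rho_n)].\tag{15}$$

**The response of each level.** Let $f=\mu_o(e^{i\theta x})$. Let $f^{+u}$ be its value after one fresh output of $V_\pi$ is attached to $u$ and (3) is recomputed along the path to the root. Define
$$a_\ell=\lambda\,\mathbb E\sum_{u\text{ at depth }\ell}|f^{+u}-f|^2 .$$

Attach $\mathrm{Poisson}(\lambda\delta)$ such outputs to every coefficient of depth less than $n$, and call the new root value $f^\delta$. Since $\pi\preceq\rho_k$ for all $k$, induction over the levels shows that the new root observation is dominated by $\rho_n$. Moreover, $f$ is the conditional expectation of $f^\delta$ given the original observations. Thus
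$$\mathbb E|f^\delta-f|^2\le Q_\theta(\rho_n)-Q_\theta(\pi).$$
Let $n_*$ be the number of coefficients of depth less than $n$. The event that exactly one output is added contributes
$$\lambda\delta\,\mathbb E\Big[e^{-\lambda\delta n_*}\sum_{u\text{ at depth}<n}|f^{+u}-f|^2\Big]$$
to the left side. Divide by $\delta$, let $\delta\downarrow0$, and then let $n\to\infty$. Monotone convergence, (14) and (15) give
$$\sum_{\ell\ge0}a_\ell\le\frac4\lambda\, e^{\lambda+\theta^2\sigma^2/a^2}\,|\mathcal I''(t)| .$$

**From response to variance.** The Poincaré inequality [22, Theorem 18.7] states that a square-integrable function of a Poisson process $\Pi$ with intensity $\nu$ satisfies
$$\operatorname{Var}f(\Pi)\le\int\mathbb E|f(\Pi+\delta_p)-f(\Pi)|^2\,\nu(dp).$$
Given $\mathcal G_\ell$, the value $f$ is a function of the row outputs attached to the coefficients at depth $\ell$. These outputs form a Poisson process, with intensity $t\lambda V_\pi(\cdot\mid X_u)$ at $u$. Hence $\mathbb E\operatorname{Var}(f\mid\mathcal G_\ell)\le ta_\ell$, which proves the stated bound.

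The conditional variances tend to zero, so $f$ is measurable with respect to $\bigvee_\ell\mathcal G_\ell$. Rational values of $\theta$ determine $\mu_o$. The same argument applies to every subtree. ∎

## Appendix D: Proof of Lemma 3

By Bayes' rule, $\mathbf z'$ has the law of $\mathbf z_2$, and it is independent of $H$. This gives $\mathbb E\langle E_w\rangle=1$, and $\mathbb Ee_w=1$ is immediate. It also shows that every fixed moment of $E_w$ is bounded for large $N$. We may therefore replace $\|Hw\|^2$ by $r\|w\|^2$ in $E_w$, at a cost $o(1)$ in each $L^p$.

Let $\mathbf z^1,\mathbf z^2$ be two posterior copies of $\mathbf z'$. Delete the first two dense rows. By Lemma 1, the remaining system decouples with limit $\pi^{(2)}$. Put $m=m(\pi^{(2)})$, apply Lemma 5, and restore the two measurements.

The pairs $(z_1^1,z_1^2)$ and $(z_2^1,z_2^2)$ converge to independent pairs. Each consists of two posterior samples of $Z$ given $\sqrt m\,\xi+Z$, and their product has mean $\sigma^4/(\sigma^2+m)$. All entries are marginally Gaussian, so moments converge too. Exchangeability of the rows gives, in $L^2$,
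$$\frac{\mathbf z^1\cdot\mathbf z^2}{N\sigma^4}\to\gamma,\qquad\frac{\|\mathbf z^1\|^2}{N\sigma^4}\to\frac r{\sigma^2}.$$
Taking conditional expectations shows that $\mathbf z^1\cdot\langle\mathbf z'\rangle/(N\sigma^4)$ and $\|\langle\mathbf z'\rangle\|^2/(N\sigma^4)$ also tend to $\gamma$.

Let $E_w^1,E_w^2$ be the weights of the two copies, and integrate over $H$. Each of $\mathbb E_H[E_w^1E_w^2]$, $\mathbb E_H[E_w^1e_w]$, $\mathbb E_H[E_w^2e_w]$ and $\mathbb E_H[e_w^2]$ tends in probability to $e^{\gamma\|w\|^2}$. Uniform integrability now gives
$$\mathbb E\langle\psi(E_w-e_w)\rangle^2\le\mathbb E\big|\mathbb E_H[(E_w^1-e_w)(E_w^2-e_w)]\big|\to0 .\qquad∎$$

## Appendix E: Proof of Theorem 1

**Removing a neighborhood.** Fix $\ell$. The shape of $\mathcal N_j^{\ell+1}$ converges in total variation to that of $\mathcal N^{\ell+1}$, so we may condition on a fixed finite tree. Let $A$ be its coefficients of depth at most $\ell$, and let $\partial$ be those of depth $\ell+1$.

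Form a *bulk system* by deleting $A$ and the sparse rows that meet $A$, and by replacing $\mathbf y_2$ with $\mathbf y_2-H\mathbf x_A$, where $H=\Phi_{2,A}$. Exploring the neighborhood reveals no entry of the remaining matrices. The bulk therefore satisfies the assumptions of Section III-A. By Lemma 1, it decouples with limit $\pi^{(2)}$, and its sparse part decouples with limit $\pi^{(1)}$. It is independent of $\mathbf x_A$, of $H$, and of the noise in the deleted rows.

**The final posterior.** Let $\langle\cdot\rangle$, $E_w$, $e_w$ and $\boldsymbol\xi$ refer to the bulk. Then $\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf x,D_1)$. Let $R(u,\mathbf x'_\partial)\in(0,1]$ be the unnormalized likelihood of the deleted rows when $\mathbf x_A=u$. By Bayes' rule, the posterior of $\mathbf x_A$ given $D_2$ is proportional to
$$P_0^{\otimes A}(du)\,\big\langle R(u,\mathbf x'_\partial)\,E_{u-\mathbf x_A}\big\rangle .$$

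By Lemma 3, replacing $E_{u-\mathbf x_A}$ with $e_{u-\mathbf x_A}$ changes this measure by $o(1)$ in expected total variation. Dominated convergence over $(u,\mathbf x_A)$ applies because both weights have mean one. As a function of $u$, the weight $e_{u-\mathbf x_A}$ is proportional to the likelihood of the observation $\sqrt\gamma\,\mathbf x_A+\boldsymbol\xi$.

Decoupling turns the bulk posterior on $\partial$ into independent $\pi^{(2)}$-observations, and the limiting normalizing constant is positive. The resulting computation is exactly (3). Hence
$$(\mathcal N_j^\ell,\boldsymbol\xi,\mu_j^{(2)})\to(\mathcal N^\ell,(\xi_u)_{u\in A},\mu_o^{(2)})\quad\text{in law}.\tag{16}$$

**The Part 1 posterior.** Given $D_1$, the posterior of $(\mathbf x_A,\mathbf x_\partial)$ is the product of $P_0^{\otimes A}$ and the sparse bulk posterior on $\partial$, reweighted by $R$.

On the tree, $\mathcal F_1$ is the increasing limit of the $\sigma$-fields generated by the shape and measurements down to depth $n$ and the Part 1 messages at depth $n$. By (3), conditioning on any of these with $n\ge\ell+1$ gives the same law for the coefficients in $A\cup\partial$. That law is the analogous reweighted product, with the messages $\mu_u^{(1)}$ on $\partial$. Thus, for bounded continuous $g=g(\mathcal N^\ell,\boldsymbol\xi)$,
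$$(\mathcal N_j^\ell,\boldsymbol\xi,\mu_j^{(1)},\mathbb E[g\mid D_1])\to(\mathcal N^\ell,(\xi_u)_{u\in A},\mu_o^{(1)},\mathbb E[g\mid\mathcal F_1])\quad\text{in law}.\tag{17}$$

**Joining the two limits.** By Lemma 2, $\psi(\mu_o^{(1)})$ and $\psi(\mu_o^{(2)})$ are functions of the marked tree, and the first does not involve the $\xi$ marks. They can be approximated in $L^1$ by bounded continuous functions $g_1$ and $g_2$ of some finite depth $\ell$. Equations (16) and (17) transfer these approximations to finite $N$. This proves (ii).

Conditional expectation is an $L^1$ contraction. So $\mathbb E[g_2\mid D_1]$ approximates $\mathbb E[\psi(\mu_j^{(2)})\mid D_1]$ just as well, and the same holds on the tree. Apply (17) with $g=g_2$, for finitely many test functions at once, and let the approximation error tend to zero. This gives the joint convergence of the neighborhood, both posteriors, and $\mathbb E[\psi(\mu_j^{(2)})\mid D_1]$.

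Finally, take $\psi(\mu)=\mu(\tau_n)^2$, where $\tau_n$ clips its argument to $[-n,n]$. As $n\to\infty$, this approximates the squared posterior mean in $L^1$, uniformly over $\mathcal P$. This gives the convergence of $G_j$ and proves (i). ∎
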